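# CSSVD: Cycle-Screened Sparse Singular Value Decomposition and the Computational Cost of Unknown Noise Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the denoising of a $p\times n$ matrix of rank $r$, supported on an unknown $k\times l$ block, when the noise entries are independent with unknown and unequal variances. We propose a polynomial-time estimator, CSSVD, which locates the block by repeatedly selecting the rows with the largest signed four-cycle counts. Up to logarithmic factors, its squared error at unit noise level is at most
$$r(k+l)+\min\Big\{kl,\ r\sqrt{pn},\ \sqrt{rkn(k\wedge\sqrt p)},\ \sqrt{rlp(l\wedge\sqrt n)}\Big\}.$$
This holds for all values of the five parameters, with no condition on the singular values. We prove a matching lower bound for low-degree polynomial estimators. Unknown variances leave the minimax rate unchanged, and at bounded rank they leave the low-degree rate unchanged too. When the rank diverges, they can raise the low-degree rate by a power of the dimension, even if all variances agree up to a factor $1+o(1)$.

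**Keywords:** Matrix denoising, sparse singular value decomposition, heteroskedastic noise, diverging rank, low-degree polynomials.

## 1. Introduction

Recovering a structured matrix from one noisy copy is a basic step in the analysis of gene expression data, images and networks. Suppose that we observe the $p\times n$ matrix
$$Y=S+Z,\tag{1}$$
where $Z$ is noise, $S$ has rank at most $r$, and the non-zero entries of $S$ lie in an unknown $k\times l$ block.

Ding, Chen, Zou and Zhang [1], building on [2], gave an estimator of $S$ that does not need the noise level. Their theory covers i.i.d. noise and bounded $k,l,r$. They close with two questions: what happens under heteroskedastic noise, and what happens when the rank diverges? We treat the two questions together, because their combination produces an effect that neither has alone.

One line of research concerns white noise. Yang, Ma and Buja [3] showed that the minimax squared error is $r(k+l)$ up to a logarithm. Their algorithm attains it for strong, well-conditioned signals. Like diagonal thresholding in sparse PCA [4], it starts from the rows and columns of unusually large norm. For weak signals, computational barriers are known in planted submatrix models [5, 6] and in clustering and biclustering [7].

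A second line concerns heteroskedastic noise. It includes corrections to the diagonal of the Gram matrix [8, 9] and equalization of the variance profile [10, 11]. These methods do not exploit sparse singular vectors. The low-degree bounds of [12] concern detection at bounded rank with a known profile.

When the variances are unknown, a large row norm is no longer evidence of signal. We determine how much this costs. Put
$$\Phi=\min\Big\{kl,\ r\sqrt{pn},\ \sqrt{rkn(k\wedge\sqrt p)},\ \sqrt{rlp(l\wedge\sqrt n)}\Big\},\tag{2}$$
$$\Phi_0=\min\big\{kl,\ r\sqrt{pn},\ k\sqrt n,\ l\sqrt p\big\}.\tag{3}$$
Up to logarithmic factors, our contributions are the following.

- CSSVD attains squared error $r(k+l)+\Phi$ for every signal and every bounded variance profile (Theorem 7). It does not use the noise level, and $k,l,r$ can be chosen from the data (Theorem 8).
- Polynomial estimators of polylogarithmic degree cannot improve this rate, for any $p,n,k,l,r$ (Theorem 10 and Remark 11). The hard instance has Gaussian noise with two nearly equal variances.
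- As a benchmark, the same proofs give the rate $r(k+l)+\Phi_0$ for white noise. Some problems therefore have no statistical–computational gap under white noise, but have a polynomial low-degree gap under unknown variances.

To our knowledge, the rate (2) and this separation are new. Several tools come from earlier work. Signed cycle counts were used to detect latent geometry in [13], and more recently for bipartite graphs [14] and hidden geometric subgraphs [15, 16]. As in [15], our hard instance hides the signal from marginal statistics. The closest recovery result is [17], which recovers a planted triangle-dense subgraph and gives a low-degree bound below size $\sqrt n$. Those papers study particular random models, whereas our upper bound covers every signal, and our lower bound extends to blocks much larger than $\sqrt n$. Our cumulant calculation uses [6] and the conditioning idea of [7]. The fragility of diagonal thresholding under adversarial perturbations was studied in [18].

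Section 2 gives the assumptions and the algorithm. Section 3 compares rates. Section 4 contains the theorems and proofs, and Section 5 concludes. Two lemmas are proved in the Appendix.

## 2. Matrix denoising with unknown variances

### 2.1 Main assumptions

Let $N=p+n$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a matrix $M$, the submatrix with rows $I$ is $M_I$, and the one with rows $I$ and columns $J$ is $M_{I,J}$. The rank-$r$ truncated SVD is $[M]_r$, and $\mathrm{od}(M)$ is $M$ with its diagonal set to zero. The rows of $Y,S,Z$ are $y_i,s_i,z_i$.

**Assumption 1.** We have $1\le r\le k\wedge l$, $k\le p$ and $l\le n$. The matrix $S$ has rank at most $r$, at most $k$ non-zero rows and at most $l$ non-zero columns. The entries of $Z$ are independent, with
$$\mathbb EZ_{ij}=0,\qquad \mathbb E\exp(Z_{ij}^2/\sigma^2)\le2 .$$

The laws of the $Z_{ij}$ are otherwise arbitrary. They may depend on $S$, as they do for binary data.

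**Definition 2.** The noise is *white* if all $Z_{ij}$ have the same variance.

### 2.2 Cycle-screened sparse singular value decomposition (CSSVD)

For a row $i$ and a set of rows $W$, define the signed four-cycle count
$$c_i(W)=\sum_{i'\in W\setminus\{i\}}\ \sum_{j\ne j'}Y_{ij}Y_{i'j}Y_{i'j'}Y_{ij'} .\tag{4}$$
No entry is repeated within a product, so the mean of (4) does not involve the variances.

Let $\mathrm{top}_k(\text{score};A)$ be the $k$ rows of $A$ with the largest scores, or all of $A$ if $|A|\le k$. Ties are broken arbitrarily. Put $T=\lceil2\log_2N\rceil$. In Algorithm 1, $p$ and $n$ are the dimensions of its input, while $N$ always refers to the full data matrix.

**Algorithm 1** SCREEN

**Require:** Matrix $Y$, integers $k,r$. **Ensure:** A set of rows.

1. Let $R_0=\mathrm{top}_k(\max_j|Y_{ij}|;[p])$ and $A=[p]\setminus R_0$.
2. Let $R_1=\mathrm{top}_k(\max_{i'\in A\setminus\{i\}}|\langle y_i,y_{i'}\rangle|;A)$ and $R_2=\mathrm{top}_k(\|y_i\|^2;A)$.
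3. If $p\le n$, let $H=\mathrm{od}(Y_AY_A^{\mathrm T})$ and $R_3=\mathrm{top}_k(([H]_r)_{ii};A)$. If $p>n$, let $H=\mathrm{od}(Y_A^{\mathrm T}Y_A)$ and $R_3=\mathrm{top}_k(\|\hat\Pi y_i\|^2;A)$, where $\hat\Pi$ projects onto the eigenvectors of the $r\wedge n$ largest eigenvalues of $H$.
4. Let $A_0=A$ and $A_{t+1}=A_t\setminus\mathrm{top}_k(c_i(A_t);A_t)$ for $0\le t<T$.
5. Return $R_1\cup R_2\cup R_3\cup([p]\setminus A_T)$.

**Algorithm 2** CSSVD

**Require:** Data matrix $Y$, integers $k,l,r$. **Ensure:** An estimate $\hat S$.

1. Assign each column to $\mathcal C_1$ or $\mathcal C_2$ by an independent fair coin.
2. For $\alpha=1,2$, compute
$$I_\alpha=\mathrm{SCREEN}(Y_{[p],\mathcal C_\alpha};k,r),\qquad J_\alpha=\mathrm{SCREEN}\big((Y_{I_\alpha,\mathcal C_{3-\alpha}})^{\mathrm T};l,r\big).$$
3. Repeat steps 1 and 2 on $Y^{\mathrm T}$ with $k$ and $l$ exchanged. This gives two more sets of rows and two more sets of columns.
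4. Let $I$ be the union of the four row sets and $\mathrm{top}_k(\max_j|Y_{ij}|;[p])$. Define $J$ in the same way for columns.
5. Return $\hat S$, equal to $[Y_{I,J}]_r$ on $I\times J$ and zero elsewhere.

**Remark 3.** Both algorithms run in polynomial time. They only rank scores, so they do not need $\sigma$. Steps 1–3 of Algorithm 1 adapt entrywise thresholding, covariance thresholding [19], diagonal thresholding [4] and diagonal deletion (see [8, 9]). Step 4 is iterated because strong rows perturb the scores of weak ones. This repeated removal is in the spirit of filtering in robust statistics [20].

### 2.3 Choice of parameters

For a triple $\vartheta=(k',l',r')$ with $r'\le k'\wedge l'$, $k'\le p$ and $l'\le n$, let $\hat S_\vartheta$ be the output of Algorithm 2 and put $d_\vartheta=r'(k'+l')$. Among triples with $d_\vartheta\log^3N\le pn$, choose $\hat\vartheta$ to minimize
$$\mathrm{Crit}(\vartheta)=\|Y-\hat S_\vartheta\|_F^2\Big(1+\frac{d_\vartheta\log^3N}{pn}\Big).\tag{5}$$
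As in [21], the penalty is multiplicative so that no variance estimate is needed.

## 3. Comparison with other algorithms

The comparisons here are theoretical and omit logarithmic factors. The quantity $\sqrt{rkn\sqrt p}$ is the geometric mean of $k\sqrt n$ and $r\sqrt{pn}$. Using this in (2) and (3) gives
$$\Phi_0\le\Phi\le\sqrt r\,\Phi_0 .\tag{6}$$
Thus the two rates agree at bounded rank. For $p=n$ and $k=l$,
$$\Phi=\begin{cases}k^2,& k\le r^{1/3}\sqrt n,\\ n^{3/4}\sqrt{rk},& r^{1/3}\sqrt n\le k\le r\sqrt n,\\ rn,& k\ge r\sqrt n.\end{cases}$$
Entrywise thresholding attains the first rate and the truncated SVD attains the third. The middle regime opens only when $r$ diverges, and there CSSVD improves on both.

The middle exponent has a simple heuristic explanation. If the singular values are equal and the non-zero rows have equal norms, such a row has mean count about $\|S\|_F^4/(rk)$. The count of a noise row fluctuates by about $n\sqrt p$. These balance at $\|S\|_F^2=\sqrt{rkn\sqrt p}$.

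**Table 1.** Squared errors for $p=n$, $k=l=n^{3/4}$ and $r=n^{1/2}$.

| Method | White noise | Unknown variances |
|---|---|---|
| Exhaustive search (minimax) | $n^{5/4}$ | $n^{5/4}$ |
| Entrywise thresholding | $n^{3/2}$ | $n^{3/2}$ |
| Truncated SVD | $n^{3/2}$ | $n^{3/2}$ |
| CSSVD | $n^{5/4}$ | $n^{11/8}$ |
| Low-degree lower bound | $n^{5/4}$ | $n^{11/8}$ |

In the hard instance behind the last entry, the variances differ by at most $n^{-1/8}$.

## 4. Theoretical properties

The algorithms are scale equivariant, so we take $\sigma=1$ in the proofs of the upper bounds. We write $X\lesssim x$ if, for every $\gamma>0$, we have $X\le C_\gamma(\log N)^Cx$ with probability at least $1-N^{-\gamma}$. Here $C$ is absolute and $C_\gamma$ depends only on $\gamma$. Polynomially many such bounds with common constants hold simultaneously. We use the following standard facts, which are justified in the Appendix.

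**Lemma 4.** Let $G$ be an $a\times b$ matrix, $a,b\le N$, whose entries satisfy the noise conditions of Assumption 1 with $\sigma=1$. Let $M,M'$ be deterministic and $q\ge1$.

(i) $\|\langle G,M\rangle\|_{L_q}\le C\sqrt q\|M\|_F$ and $\big\|\|G\|\big\|_{L_q}\le C(\sqrt a+\sqrt b+\sqrt q)$.

(ii) $\big\|\|MGM'\|_F\big\|_{L_q}\le C(\|M\|_F\|M'\|_F+\sqrt q\|M\|\|M'\|)$.

(iii) If $g$ is the vector of entries of $G$, then $|g^{\mathrm T}Mg-\mathbb Eg^{\mathrm T}Mg|\lesssim\|M\|_F$.

(iv) With probability at least $1-N^{-\gamma}$, all $I,J$ satisfy $\|G_{I,J}\|^2\le C_\gamma(|I|+|J|)\log N$.

(v) $\|\mathrm{od}(GG^{\mathrm T})\|\lesssim a+\sqrt{ab}$.

### 4.1 The signal missed by screening

**Theorem 5.** Let the input $Y=S+Z$ of Algorithm 1 be $p\times n$, with $p+n\le N$ and noise as in Lemma 4. Suppose that $S$ has at most $k$ non-zero rows, at most $l$ non-zero columns and rank at most $r$, where $1\le k,l,r\le N$. Then the output $I$ satisfies $|I|\le(T+4)k$ and
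$$\|S_{I^c}\|_F^2\lesssim r(k+l)+\min\Big\{kl,\ k\sqrt{rn},\ r\sqrt{pn},\ \sqrt{rkn\sqrt p}\Big\}.\tag{7}$$
For white noise, $k\sqrt n$ may be included in the minimum.

For sets of rows $R$ and $W$, put
$$\mathcal E(W)=\|S_W\|_F^2,\qquad \mathcal Q(W)=\|S_WS_W^{\mathrm T}\|_F^2,\qquad F(R,W)=\sum_{i\in R}c_i(W).$$
Let $F_S$ be $F$ computed from $S$ in place of $Y$. The rank bound and the Cauchy–Schwarz inequality give
$$\mathcal E(W)^2\le r\,\mathcal Q(W).\tag{8}$$
The next lemma, proved in the Appendix, controls the counts on sets chosen from the data.

**Lemma 6.** Let $m\ge1$ and $q=(2m+\gamma)\log N$. With probability at least $1-N^{-\gamma}$, all $R,W$ of size at most $m$ satisfy
$$|F(R,W)-F_S(R,W)|\le\tfrac1{32}\mathcal Q(R\cup W)+C\big(q\,\mathcal E(R\cup W)+q^{3/2}n+q^2\big).$$

**Proof of Theorem 5.** The size bound is immediate. We may assume $n\ge1$ and $|A|>k$, since otherwise no signal is missed. Let $K$ and $L$ be the sets of non-zero rows and columns of $S$. We prove one bound for each term in the minimum.

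*Step 1: entries.* We work on the event $\max|Z_{ij}|\le\tau:=C_\gamma\sqrt{\log N}$. Only rows of $K$ can contain an entry with $|Y_{ij}|>\tau$, so all such rows belong to $R_0$. Hence the entries of $Y_A$ are bounded by $\tau$, and
$$A\subset B:=\{i:\max_j|S_{ij}|\le2\tau\}.$$
The set $B$ is deterministic. In particular, $\mathcal E(A)\le4\tau^2kl$.

*Step 2: inner products.* By Lemma 4(i) and (iii), there is a deterministic $\omega\lesssim\sqrt n$ such that, with the required probability,
$$|\langle y_i,y_{i'}\rangle-\langle s_i,s_{i'}\rangle-\mathbb E\langle z_i,z_{i'}\rangle|\le\omega\qquad\text{for all }i,i'\in B.$$
In the definition of $R_1$, rows outside $K$ have score at most $\omega$. Every row with a larger score is therefore selected. So distinct rows of $W=(A\cap K)\setminus R_1$ satisfy $|\langle s_i,s_{i'}\rangle|\le2\omega$, and
$$\mathcal Q(W)\le4k^2\omega^2+4\tau^2l\,\mathcal E(W).$$
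By (8), $\mathcal E(A\setminus R_1)\lesssim k\sqrt{rn}+rl$.

For white noise, $\mathbb E\|z_i\|^2$ does not depend on $i$. A row of $A$ with $\|s_i\|^2>2\omega$ then has larger norm than every row outside $K$. Thus $\mathcal E(A\setminus R_2)\le2k\omega\lesssim k\sqrt n$.

*Step 3: spectral scores.* Fix $R^*$ of size $k$ with $A\cap K\subset R^*\subset A$, and put $\Delta=k+l+\sqrt{pn}$. We show that $\mathcal E(A\setminus R_3)\lesssim r\Delta$.

Suppose first that $p\le n$. Let $X=Y_{A,L}$, let $\Pi$ project onto the row space of $S_{[p],L}$, and put $M=X\Pi X^{\mathrm T}$. Then
$$H-M=Z_{A,L}(\mathrm{Id}-\Pi)Z_{A,L}^{\mathrm T}-\mathrm{diag}(XX^{\mathrm T})+\mathrm{od}(Z_{A,L^c}Z_{A,L^c}^{\mathrm T}).$$
The middle term has norm at most $l\tau^2$. The other two are principal submatrices of the corresponding matrices with $A=[p]$. Lemma 4 therefore gives $\|H-M\|\lesssim\Delta$.

The matrix $[H]_r-M$ has rank at most $2r$ and norm at most $2\|H-M\|$. Its nuclear norm bounds the $\ell_1$ norm of its diagonal, so
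$$\sum_{i\in A}|([H]_r)_{ii}-M_{ii}|\le4r\|H-M\| .$$
Since $M_{ii}$ is the squared norm of row $i$ of $X\Pi$, the choice of $R_3$ yields
$$\|(X\Pi)_{A\setminus R_3}\|_F^2\le\|(X\Pi)_{A\setminus R^*}\|_F^2+4r\|H-M\| .$$
Now $X\Pi=S_{A,L}+Z_{A,L}\Pi$, where $\|Z_{A,L}\Pi\|_F^2\lesssim r(p+l)\le r\Delta$, and $S$ vanishes on $A\setminus R^*$. The claim follows.

Suppose next that $p>n$, and let $X=Y_{A\cap K}$. Then
$$H-X^{\mathrm T}X=-\mathrm{diag}(X^{\mathrm T}X)+\mathrm{od}(Z_{K^c}^{\mathrm T}Z_{K^c})-\mathrm{od}(Z_{R_0\setminus K}^{\mathrm T}Z_{R_0\setminus K}).$$
By Lemma 4(iv), $\|Z_R\|^2\lesssim k+n\le\Delta$ simultaneously for all $|R|\le k$. With Step 1 and Lemma 4(v), this gives $\|H-X^{\mathrm T}X\|\lesssim\Delta$.

The $(r+1)$-th singular value of $X$ is at most $\|Z_K\|$. By Weyl's inequality, every unit vector $v$ with $\hat\Pi v=0$ satisfies
$$\|Xv\|^2\le\|Z_K\|^2+2\|H-X^{\mathrm T}X\|\lesssim\Delta .$$
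Thus $\|S_A(\mathrm{Id}-\hat\Pi)\|^2\lesssim\Delta$, and so $\|S_A(\mathrm{Id}-\hat\Pi)\|_F^2\lesssim r\Delta$. Moreover, the choice of $R_3$ gives
$$\|Y_{R^*\setminus R_3}\hat\Pi\|_F^2\le\|Y_{R_3\setminus R^*}\hat\Pi\|_F^2=\|Z_{R_3\setminus R^*}\hat\Pi\|_F^2\lesssim r\Delta .$$
Since also $\|Z_{R^*\setminus R_3}\hat\Pi\|_F^2\lesssim r\Delta$, we get $\|S_{A\setminus R_3}\hat\Pi\|_F^2\lesssim r\Delta$. This proves the claim.

*Step 4: four-cycles.* Fix $i\in B$ and condition on $y_i$. Then
$$c_i(K^c)=\sum_{i'\in K^c\setminus\{i\}}z_{i'}^{\mathrm T}\,\mathrm{od}(y_iy_i^{\mathrm T})\,z_{i'}$$
is a centered quadratic form whose matrix has Frobenius norm at most $\sqrt p\,\|y_i\|^2$. By Lemma 4(iii),
$$\max_{i\in B}|c_i(K^c)|\lesssim n\sqrt p.\tag{9}$$

Write $\mathcal E_t=\mathcal E(A_t)$ and $\mathcal Q_t=\mathcal Q(A_t)$. For $R\subset A_t$ with $|R|\le k$,
$$F(R,A_t)=F(R,A_t\cap K)-F(R,K^c\setminus A_t)+F(R,K^c).$$
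Apply Lemma 6 with $m=(T+1)k$ to the first two terms, and (9) to the third. In both uses of the lemma, the non-zero rows of $S_{R\cup W}$ lie in $A_t$. For the signal part, Step 1 gives
$$0\le\|S_RS_{A_t}^{\mathrm T}\|_F^2-F_S(R,A_t)\le\sum_{i\in R}\|s_i\|^4+\sum_{i\in R}\sum_{i'\in A_t}\sum_jS_{ij}^2S_{i'j}^2\le4\tau^2(k+l)\mathcal E_t .$$
Since $k\le p$, we obtain, simultaneously for all such $t$ and $R$,
$$\big|F(R,A_t)-\|S_RS_{A_t}^{\mathrm T}\|_F^2\big|\le\tfrac1{16}\mathcal Q_t+\varphi\big((k+l)\mathcal E_t+k^2+kn\sqrt p\big),\tag{10}$$
where $\varphi=C_\gamma(\log N)^C\ge1$.

If $\mathcal E_T\le48\varphi\big(r(k+l)+\sqrt{rkn\sqrt p}\big)$, we are done. Otherwise every $\mathcal E_t$ exceeds this value, and $|A_t|>k$ for $t<T$. By (8), the right side of (10) is then at most $\mathcal Q_t/8$.

A $k$-subset $R'$ of $A_t$ containing $A_t\cap K$ thus has $F(R',A_t)\ge7\mathcal Q_t/8$. The selected set $R=A_t\setminus A_{t+1}$ maximizes $F(\cdot,A_t)$ over $k$-subsets. By (10) again, $\|S_RS_{A_t}^{\mathrm T}\|_F^2\ge3\mathcal Q_t/4$. Consequently
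$$\mathcal Q_{t+1}\le\|S_{A_{t+1}}S_{A_t}^{\mathrm T}\|_F^2=\mathcal Q_t-\|S_RS_{A_t}^{\mathrm T}\|_F^2\le\mathcal Q_t/4 .$$
Since $\mathcal Q_0\le\mathcal E_0^2\le16\tau^4N^4$, we get $\mathcal Q_T\le16\tau^4$. Then (8) gives $\mathcal E_T\lesssim\sqrt r$, which also implies the required bound. ∎

### 4.2 Convergence of the estimator

**Theorem 7.** Under Assumption 1, the output of Algorithm 2 satisfies
$$\|\hat S-S\|_F^2\lesssim\sigma^2\big(r(k+l)+\Phi\big).\tag{11}$$
Moreover, $\mathbb E\|\hat S-S\|_F^2\le C\sigma^2(\log N)^C(r(k+l)+\Phi)$. For white noise, both bounds hold with $\Phi_0$ in place of $\Phi$.

**Proof.** Let $S'$ equal $S$ on $I\times J$ and zero elsewhere. Then $\hat S-S'$ has rank at most $2r$ and norm at most $2\|Z_{I,J}\|$. Since $|I|+|J|\le C(k+l)\log N$, Lemma 4(iv) gives
$$\|\hat S-S'\|_F^2\le8r\|Z_{I,J}\|^2\lesssim r(k+l).\tag{12}$$

It remains to bound $S-S'$. Let $\tau$ be as above and put $\bar S_{ij}=S_{ij}\mathbf 1\{|S_{ij}|\le2\tau\}$. By step 4 of Algorithm 2, every entry with $|S_{ij}|>2\max|Z_{i'j'}|$ lies in $I\times J$. Thus $S=\bar S$ outside $I\times J$ when $\max|Z_{ij}|\le\tau$.

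For a fixed row $i$, let $w_\alpha=\sum_{j\in\mathcal C_\alpha}\bar S_{ij}^2$. Hoeffding's inequality for the random split gives, with the required probability,
$$|w_1-w_2|\le C_\gamma\tau\sqrt{(w_1+w_2)\log N},\qquad\text{so}\qquad w_{3-\alpha}\le2w_\alpha+C_\gamma\tau^2\log N .$$
Summing over the non-zero rows outside $I_\alpha$, we obtain
$$\|S-S'\|_F^2\lesssim k+\sum_{\alpha=1,2}\Big(\|S_{I_\alpha^c,\mathcal C_\alpha}\|_F^2+\|S_{I_\alpha,\mathcal C_{3-\alpha}\setminus J_\alpha}\|_F^2\Big).\tag{13}$$

Let $g$ be the minimum in (7), for the dimensions of the full matrix. By Theorem 5, the first term in the bracket is $\lesssim r(k+l)+g$. Given the split, $I_\alpha$ is independent of the noise in $\mathcal C_{3-\alpha}$. We may therefore apply Theorem 5 conditionally to the second call, whose input has at most $n$ rows and $(T+4)k$ columns. The second term is then $\lesssim r(k+l)+g'$, where
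$$g'=\min\Big\{kl,\ r\sqrt{kn},\ \sqrt{rkl\sqrt n}\Big\}.$$

We claim that $g'\le g+rl$. Since $r\le k\le p$, the quantity $r\sqrt{kn}$ is at most both $k\sqrt{rn}$ and $r\sqrt{pn}$. If $l\le\sqrt{pn}$, then also $\sqrt{rkl\sqrt n}\le\sqrt{rkn\sqrt p}$, so $g'\le g$. If $l>\sqrt{pn}$, then $g'\le r\sqrt{kn}\le rl$.

Hence (13) is $\lesssim r(k+l)+g$. Step 3 of Algorithm 2 gives the same bound with $(p,k)$ and $(n,l)$ exchanged. The smaller of the two minima is $\Phi$, which proves (11).

For white noise, include $k\sqrt n$ in $g$ and $l\sqrt k$ in $g'$. If $l\le\sqrt{kn}$, then $l\sqrt k\le k\sqrt n$. Otherwise $r\sqrt{kn}\le rl$. So $g'\le g+rl$ still holds, and we obtain $\Phi_0$.

Finally, the entries of $S-S'$ are always bounded by $2\|Z\|$. With the first inequality in (12), this gives $\|\hat S-S\|_F^2\le12N^2\|Z\|^2$ on every outcome. The bound in expectation follows from (11) with $\gamma=6$, Lemma 4(i) and the Cauchy–Schwarz inequality. ∎

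**Theorem 8.** Suppose also that $r(k+l)\log^3N\le pn$ and $\mathbb E\|Z\|_F^2\ge c_0\sigma^2pn$ for a constant $c_0>0$. Then, for $N\ge N_0(c_0,\gamma)$, the high-probability bounds of Theorem 7 hold for the estimator $\hat S_{\hat\vartheta}$ selected by (5).

**Proof.** Fix $\vartheta=(k',l',r')$, with selected block $I\times J$, and put $U_\vartheta=\hat S_\vartheta-S$. Let $S^*$ be closest to $S$ in Frobenius norm among matrices of rank at most $r'$ supported on $I\times J$. Then
$$\|S^*-S\|_F\le\|U_\vartheta\|_F,\qquad\|\hat S_\vartheta-S^*\|_F\le2\|U_\vartheta\|_F .$$
The matrix $S^*$ can be chosen as a function of $(I,J,r')$. Lemma 4(i) and a union bound over these triples give
$$|\langle Z,S^*-S\rangle|\le C_\gamma\sqrt{(|I|+|J|)\log N}\,\|U_\vartheta\|_F .$$
Also $|\langle Z,\hat S_\vartheta-S^*\rangle|\le2\sqrt{2r'}\,\|Z_{I,J}\|\,\|U_\vartheta\|_F$. By Lemma 4(iv), for all $\vartheta$ simultaneously,
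$$2|\langle Z,U_\vartheta\rangle|\le\tfrac12\|U_\vartheta\|_F^2+C_\gamma d_\vartheta\log^2N .$$
By Lemma 4(iii), $c_0/2\le\|Z\|_F^2/(pn)\le2$ for large $N$. Expand $\|Z-U_\vartheta\|_F^2$ in (5), and note that the multiplier lies in $[1,2]$. For large $N$,
$$\tfrac12\|U_\vartheta\|_F^2\le\mathrm{Crit}(\vartheta)-\|Z\|_F^2\le3\|U_\vartheta\|_F^2+3d_\vartheta\log^3N .$$
Use the lower bound at $\hat\vartheta$, the upper bound at $(k,l,r)$, and Theorem 7. ∎

**Remark 9.** Under the moment conditions $\mathbb E|Z_{ij}|^q\le\mu_q\sigma^q$ for all $q$, which are of the kind used in [1], bound (11) holds for large $N$ with $N^\epsilon$ in place of the logarithmic factor. Indeed, put $\zeta=\sigma N^{\epsilon/4}$ and replace $Z_{ij}$ by $Z_{ij}\mathbf 1\{|Z_{ij}|\le\zeta\}$, whose mean we call $b$. Then reset it to $-\zeta\,\mathrm{sign}(b)$ with probability $|b|/(\zeta+|b|)$. The new entry is centered and bounded by $\zeta$. It differs from $Z_{ij}$ with probability at most $2\mu_qN^{-q\epsilon/4}$. Take $q$ large and apply Theorem 7.

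### 4.3 A matching low-degree lower bound

Fix $k$ disjoint groups of $\lfloor p/k\rfloor$ rows and $l$ disjoint groups of $\lfloor n/l\rfloor$ columns. Independently in each group, declare one uniformly chosen member *active*. Let $\chi_{ij}$ indicate that row $i$ and column $j$ are both active. Let $u_i,v_j$ be independent uniform vectors in $\{\pm1\}^r$.

For $0<\beta\le1$, put $a^2=\beta\Phi/(kl)\le\beta$ and
$$S_{ij}=a\chi_{ij}\frac{\langle u_i,v_j\rangle}{\sqrt r},\qquad Z_{ij}\sim\mathcal N(0,\,2-a^2\chi_{ij}),\tag{14}$$
with the $Z_{ij}$ independent given $(\chi,u,v)$. Every realization of $(\chi,u,v)$ satisfies Assumption 1 with $\sigma=3$.

**Theorem 10.** Let $D\ge1$ and $\beta\le(D+1)^{-20}/8$. In model (14), $\mathbb E\|S\|_F^2=\beta\Phi$. Every matrix-valued $f$ whose entries are polynomials of degree at most $D$ satisfies
$$\mathbb E\|f(Y)-S\|_F^2\ge\big(1-8\beta(D+1)^{20}\big)\,\beta\Phi .$$
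In particular, $\beta=(D+1)^{-20}/16$ gives risk at least $\Phi/(32(D+1)^{20})$. The same statements hold for i.i.d. $\mathcal N(0,1)$ noise, with $\Phi_0$ replacing $\Phi$ throughout.

**Proof.** The value of $\mathbb E\|S\|_F^2$ is immediate from (14).

*Step 1: reduction to cumulants.* We use [6, Fact 1.1, Theorem 2.2 and Section 2.5]. Suppose that $Y=X+G$, where $G$ is standard Gaussian and independent of $(X,\xi)$, and all moments are finite. Then every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E(f(Y)-\xi)^2\ge\mathbb E\xi^2-\sum_{d=0}^D\frac1{d!}\sum_{e_1,\dots,e_d}\mathrm{Cum}(\xi,X_{e_1},\dots,X_{e_d})^2 .\tag{15}$$
Here $\mathrm{Cum}$ is the joint cumulant and the $e_s$ range over coordinates. In [6], $\xi$ is a function of $X$. The general case follows because replacing $\xi$ by $\mathbb E[\xi|X]$ changes neither $\mathbb E[\xi f(Y)]$ nor these cumulants.

Model (14) has this form with $X_e=S_e+\sqrt{1-a^2\chi_e}\,G'_e$, for another independent standard Gaussian matrix $G'$. For a tuple $\mathbf e=(e_1,\dots,e_h)$ of positions $e_s=(i_s,j_s)$, put
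$$\kappa(\mathbf e)=\mathrm{Cum}(S_{e_1},X_{e_2},\dots,X_{e_h}).$$
We will show that $\kappa(\mathbf e)=0$ for odd $h$ and that, for even $h$,
$$\sum_{\mathbf e}\kappa(\mathbf e)^2\le h^{10h}(4\beta)^{h/2}\,\beta\Phi .\tag{16}$$
Summing (15) over the entries of $S$ then proves the theorem, since $h\le D+1$ and
$$\sum_{t\ge1}\big(4\beta(D+1)^{20}\big)^t\le8\beta(D+1)^{20}.$$

*Step 2: conditioning on the support.* The law of total cumulance [22] states that
$$\kappa(\mathbf e)=\sum_\pi\mathrm{Cum}(\kappa_b:b\in\pi).$$
The sum is over partitions $\pi$ of $[h]$, and $\kappa_b$ is the conditional cumulant, given $\chi$, of the variables indexed by the block $b$.

Consider a block $b=\{s,s'\}$ with $1\notin b$. By the choice of variances in (14),
$$\kappa_b=\mathbf 1\{e_s=e_{s'}\}\big(a^2\chi_{e_s}+1-a^2\chi_{e_s}\big)=\mathbf 1\{e_s=e_{s'}\}.$$
This is constant and $\pi$ has at least two blocks, so such a partition contributes zero. This cancellation is the only place where heteroskedasticity is used.

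For any other block, $G'$ does not contribute. Adding cumulants over the $r$ independent coordinates of the $u_i$ and $v_j$ gives
$$\kappa_b=a^{|b|}r^{1-|b|/2}\lambda_b\,\chi_b,\qquad\chi_b=\prod_{s\in b}\chi_{e_s},\qquad\lambda_b=\mathrm{Cum}\big(u_{i_s}(1)v_{j_s}(1):s\in b\big).$$
By sign symmetry, $\lambda_b=0$ unless every row and every column occurs an even number of times in $b$. Different groups are independent, and a joint cumulant vanishes if its arguments split into two independent families. A pair $(\mathbf e,\pi)$ can therefore contribute only if all its rows and columns belong to groups and the following conditions hold.

(a) Each block has even size $2t_b$ and meets at most $t_b$ rows and $t_b$ columns.

(b) Each block not containing $1$ has $t_b\ge2$.

(c) The blocks form a connected graph, where two blocks are adjacent if they meet a common group.

In particular, $h$ is even.

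*Step 3: counting.* Put $\rho_1=1/\lfloor p/k\rfloor$, $\rho_2=1/\lfloor n/l\rfloor$, $x=k\rho_1$ and $y=l\rho_2$. Suppose that $\mathbf e$ has $m_1$ distinct rows in $g_1$ groups and $m_2$ distinct columns in $g_2$ groups.

A cumulant of order $m$ is a combination of products of moments, and the absolute values of the coefficients sum to at most $m^m$. Any $m$ given distinct rows are all active with probability at most $\rho_1^m$, and similarly for columns. Hence
$$\prod_{b\in\pi}|\lambda_b|\le h^h,\qquad|\mathrm{Cum}(\chi_b:b\in\pi)|\le h^h\rho_1^{m_1}\rho_2^{m_2}.$$

The *pattern* of $\mathbf e$ records which indices share a row, a row group, a column or a column group. There are at most $h^{4h}$ patterns. Each is realized by at most $k^{g_1}\rho_1^{-m_1}l^{g_2}\rho_2^{-m_2}$ tuples. This number times $\rho_1^{2m_1}\rho_2^{2m_2}$ is at most $x^{g_1}y^{g_2}$, because $m_1\ge g_1$ and $m_2\ge g_2$. There are at most $h^h$ partitions, so the Cauchy–Schwarz inequality gives
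$$\sum_{\mathbf e}\kappa(\mathbf e)^2\le h^{10h}\max\ x^{g_1}y^{g_2}\prod_{b\in\pi}a^{4t_b}r^{2-2t_b},\tag{17}$$
where the maximum is over pairs satisfying (a)–(c).

*Step 4: the weight of a block.* Let $\bar x=x\vee1$, $\bar y=y\vee1$, $\theta=\bar x\bar ya^4/r^2$ and $\delta=4\beta$. We first check that
$$\theta\le\delta,\qquad\frac{\theta r}{\sqrt{\bar x\wedge\bar y}}\le\delta .\tag{18}$$
With $p'=p\wedge k^2$ and $n'=n\wedge l^2$, we have $\bar x\le2k^2/p'$ and $\bar y\le2l^2/n'$. Therefore
$$\theta\le\frac{4\beta^2\Phi^2}{r^2p'n'},\qquad\frac{\theta r}{\sqrt{\bar x}}\le\frac{4\beta^2\Phi^2}{rkn'\sqrt{p'}} .$$
By (2), $\Phi^2\le\min\{k^2l^2,r^2pn,rk^2n,rl^2p\}\le r^2p'n'$. We also have $\Phi^2\le rkn'\sqrt{p'}$. If $n'=n$, this is the third term of (2). If $n'=l^2$, it follows from $\Phi^2\le rl^2p'$ and $\sqrt{p'}\le k$. The bound with $\bar y$ is symmetric, so (18) holds.

By (c), we can order the blocks so that the first contains $1$ and each later block shares a group with an earlier one. Suppose that a block of size $2t$ introduces $\mu$ new row groups and $\mu'$ new column groups. Give it the weight
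$$w=x^\mu y^{\mu'}a^{4t}r^{2-2t}.$$
The expression maximized in (17) is the product of these weights.

For the first block, $1\le\mu,\mu'\le t$. Since $xya^4\le kla^4=a^2\beta\Phi$,
$$w\le xya^4\,\theta^{t-1}\le\beta\Phi\,\delta^t .$$
For a later block, $\mu$ and $\mu'$ are at most $t$ and are not both equal to $t$. By (b) and (18),
$$w\le\frac{\theta^tr^2}{\bar x\wedge\bar y}=\theta^{t-2}\Big(\frac{\theta r}{\sqrt{\bar x\wedge\bar y}}\Big)^2\le\delta^t.\tag{19}$$
Since $\sum_bt_b=h/2$, this proves (16).

*Step 5: white noise.* Now take $X=S$ and $a^2=\beta\Phi_0/(kl)$. Only condition (b) is lost. By (6), we still have $\theta\le\delta$. The first bound in (19) equals $\theta^{t-1}(\bar x\vee\bar y)a^4$. By (3),
$$\bar xa^4\le\frac{2\beta^2\Phi_0^2}{p'l^2}\le\delta,$$
and likewise $\bar ya^4\le\delta$. Later blocks thus have weight at most $\delta^t$ for every $t\ge1$, and the rest of the proof is unchanged. ∎

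**Remark 11.** The term $r(k+l)$ is needed by every estimator, as in [3]. The signal class contains all matrices supported on a fixed $k\times r$ block or a fixed $r\times l$ block. Under standard Gaussian noise, the minimax risk is therefore at least $r(k\vee l)$.

Conversely, let $U$ be the error of least squares over the whole class. It has rank at most $2r$ and is supported on a block $I\times J$ of size at most $2k\times2l$. Hence
$$\|U\|_F^2\le2\langle Z,U\rangle\le2\sqrt{2r}\,\|Z_{I,J}\|\,\|U\|_F .$$
Lemma 4(iv) gives $\|U\|_F^2\lesssim\sigma^2r(k+l)$ for every variance profile. So when $\Phi$ exceeds $r(k+l)$ by a power of $N$, the obstruction in Theorem 10 is not statistical.

## 5. Conclusions and discussions

For sparse low-rank denoising with unknown variances, the error $r(k+l)+\Phi$ is attained in polynomial time and cannot be improved by low-degree polynomials, up to logarithmic factors. This answers the two questions of [1] for Frobenius loss, at all dimensions, sparsities and ranks.

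The additional cost comes from not knowing the variances. If they are known, we can subtract $\mathbb E\|z_i\|^2$ from the score defining $R_2$, and the same proof gives $r(k+l)+\Phi_0$.

Two limitations remain. We have not optimized the logarithmic factors. Also, Theorem 10 is unconditional for polynomials, including those whose degree is a small power of $N$, but it is only evidence of hardness for general polynomial-time algorithms. A reduction from planted clique in the middle regime of Section 3 would be of interest.

## Appendix

**Proof of Lemma 4.** Part (i) is the moment form of the sub-Gaussian Hoeffding inequality and of the operator norm bound [23, Theorems 2.6.3 and 4.4.5]. The Hanson–Wright inequality [23, Theorem 6.2.1] gives
$$\|g^{\mathrm T}Mg-\mathbb Eg^{\mathrm T}Mg\|_{L_q}\le C(\sqrt q\|M\|_F+q\|M\|).$$
This implies (iii). Applied to the quadratic form $\|MGM'\|_F^2$, it implies (ii). Part (iv) follows from (i) with $q=C_\gamma(|I|+|J|)\log N$, Markov's inequality and a union bound.

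For (v), let $P$ be diagonal with independent fair $0/1$ entries. Then
$$\mathrm{od}(GG^{\mathrm T})=4\,\mathbb E_P\big[PGG^{\mathrm T}(\mathrm{Id}-P)\big].$$
Fix $P$ and condition on $(\mathrm{Id}-P)G$. For unit vectors $v,v'\in\mathbb R^a$, the variable $v^{\mathrm T}PGG^{\mathrm T}(\mathrm{Id}-P)v'$ is sub-Gaussian at scale $C\|(\mathrm{Id}-P)G\|$. A union bound over two $1/4$-nets of size at most $9^a$ bounds the conditional $L_q$ norm of $\|PGG^{\mathrm T}(\mathrm{Id}-P)\|$ by $C(\sqrt a+\sqrt q)\|(\mathrm{Id}-P)G\|$. Apply (i) and Minkowski's inequality, and take $q=1+\gamma\log N$. ∎

**Proof of Lemma 6.** Fix $R$ and $W$. Write $\mathcal E=\mathcal E(R\cup W)$, $\Gamma=\mathcal Q(R\cup W)^{1/4}$ and $\nu=\sqrt n+\sqrt q$. Note that $m\le q$.

Give each row and each column an independent fair label in $\{1,2\}$. Let $R'$ be the rows of $R$ labelled $1$, and $W'$ the rows of $W$ labelled $2$. Let $V_1,V_2$ be the two classes of columns. The blocks
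$$X_1=Y_{R',V_1},\quad X_2=Y_{W',V_1},\quad X_3=Y_{W',V_2},\quad X_4=Y_{R',V_2}$$
are disjoint, and hence independent given the labels. A term $(i,i',j,j')$ of $F(R,W)$ receives the labels $(1,2,1,2)$ with probability $1/16$. Therefore
$$F(R,W)=16\,\mathbb E_{\text{labels}}\,\mathrm{tr}(X_1X_2^{\mathrm T}X_3X_4^{\mathrm T}),$$
and the same identity holds for $F_S$ with the blocks of $S$.

Fix the labels and write $X_s=S_s+Z_s$. Each $S_s$ has Frobenius norm at most $\sqrt{\mathcal E}$, and Schatten-4 and operator norms at most $\Gamma$. Expanding the trace gives the signal term and fifteen others. Exchanging the two row sets or the two column sets reduces these to the six types below.

In each case we apply Lemma 4(i) to $Z_1$, conditionally on the other blocks. We then apply Lemma 4(ii) to the remaining noise blocks one at a time. For the first five types, this gives
$$\begin{aligned}
\|\mathrm{tr}(Z_1S_2^{\mathrm T}S_3S_4^{\mathrm T})\|_{L_q}&\le C\sqrt q\,\Gamma^3,\\
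\|\mathrm{tr}(Z_1Z_2^{\mathrm T}S_3S_4^{\mathrm T})\|_{L_q}&\le C\sqrt q\,\nu\|S_3S_4^{\mathrm T}\|_F\le C\sqrt q\,\nu\Gamma^2,\\
\|\mathrm{tr}(Z_1S_2^{\mathrm T}S_3Z_4^{\mathrm T})\|_{L_q}&\le Cq\|S_2^{\mathrm T}S_3\|_F\le Cq\Gamma^2,\\
\|\mathrm{tr}(Z_1S_2^{\mathrm T}Z_3S_4^{\mathrm T})\|_{L_q}&\le C\sqrt q\,(\mathcal E+\sqrt q\,\Gamma^2),\\
\|\mathrm{tr}(Z_1Z_2^{\mathrm T}Z_3S_4^{\mathrm T})\|_{L_q}&\le C\sqrt q\,\nu\,\big\|\|Z_3S_4^{\mathrm T}\|_F\big\|_{L_q}\le Cq\nu\sqrt{\mathcal E}.
\end{aligned}$$
For the pure noise term, we integrate in the order $Z_1,Z_4,Z_2,Z_3$:
$$\begin{aligned}
\|\mathrm{tr}(Z_1Z_2^{\mathrm T}Z_3Z_4^{\mathrm T})\|_{L_q}&\le Cq\,\big\|\|Z_2^{\mathrm T}Z_3\|_F\big\|_{L_q}\\
&\le Cq\,\big\|\sqrt n\|Z_3\|_F+\sqrt q\|Z_3\|\big\|_{L_q}\le C(q^{3/2}n+q^2).
\end{aligned}$$

These bounds do not depend on the labels. By Minkowski's inequality,
$$\|F(R,W)-F_S(R,W)\|_{L_q}\le C\big(\sqrt q\,\Gamma^3+\sqrt q\,\nu\Gamma^2+\sqrt q\,\mathcal E+q\nu\sqrt{\mathcal E}+q^{3/2}n+q^2\big).$$
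By Young's inequality and $q\nu^2\le2(qn+q^2)$, the right side is at most
$$\frac{\Gamma^4}{32\mathrm e}+C'\big(q\mathcal E+q^{3/2}n+q^2\big).$$
Markov's inequality now gives the claimed bound for this pair $(R,W)$, except with probability $\mathrm e^{-q}$. There are at most $(p+1)^{2m}\le N^{2m}$ pairs, and $N^{2m}\mathrm e^{-q}=N^{-\gamma}$. ∎
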